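\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Decentralized Multi-Task Learning Based on Multiscale Extreme Learning Machines:\\ One Random Layer Fits Every Input Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized multi-task learning (MTL) with extreme learning machines (ELMs), all agents share one random hidden layer. The layer is drawn before any data are seen, and its width $L$ sets the size of every message. We show that drawing it blindly costs only polylogarithmic factors if the scales of the weights are heavy-tailed. With sine nodes and one explicit weight distribution, the layer approximates all Lipschitz functions on an arbitrary set of covering dimension $p$ with uniform error $\tilde O(L^{-1/p})$. The output weights have norm at most one, the set needs no regularity, and the bound does not depend on the ambient dimension $n$. No dictionary designed for the set has a better exponent. Sigmoid nodes give $\tilde O(L^{-1/(p+1)})$. In contrast, we prove that the usual uniform or Gaussian weights cannot beat $L^{-1/n-o(1)}$ on a certain smooth curve, even with unbounded output weights. The main step is a robust form of the ELM interpolation theorem. With $\tilde O(S)$ or more sine nodes, all labelings of any given $S$ points can be fitted with a Lipschitz constant that exceeds the bounded Lipschitz norm of the labels by a factor $\tilde O(1+\sqrt{nS/L})$. This matches the law of robustness of Bubeck and Sellke. As a consequence, we determine the trade-off between message size and accuracy for the ELM based MTL objective, up to polylogarithmic factors.
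\end{abstract}

\section{Introduction}

A learner that has few samples can compensate by learning together with related tasks. A standard model of multi-task learning (MTL) writes each of $m$ predictors as a combination of $r$ latent ones \cite{kumar}. When the tasks sit on different machines, the latent predictors have to travel over the network \cite{wang}. Ye, Xiao and Skoglund \cite{ye} represent them by an extreme learning machine (ELM) \cite{huang}, which is a network with $L$ random and untrained hidden nodes. Their agents use the same hidden layer, keep their data private, and exchange an $L\times r$ matrix in each round. Their experiments show that a larger $L$ buys accuracy with communication. The rate of this exchange was left unknown.

The difficulty is that the agents must agree on the layer without looking at one another's inputs. These inputs have a large ambient dimension $n$, but often lie on an unknown set of small dimension $p$. A dictionary of $L$ functions built for that set approximates Lipschitz functions with error $L^{-1/p}$. A dictionary that is accurate on the whole ball achieves only $L^{-1/n}$. The resulting message sizes differ exponentially in $n$, so it matters which of the two rates a blind random layer attains.

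The approximation power of random layers has been studied since \cite{rahimi}; see \cite{lin} for the ELM setting. Spectral convergence in one dimension is proved in \cite{ming}. Optimal Sobolev exponents are obtained for sigmoidal nodes in \cite{fu}, and for analytic nodes on the sphere in \cite{li}. In these sharp results the exponent is set by the dimension of a known domain.

Results for low-dimensional inputs typically use knowledge of the inputs. The random networks of \cite{needell} are assembled from an atlas of the manifold. Gaussian kernel machines adapt to the box-counting dimension \cite{hamm}, but their features are centered at the training points. In \cite{bach,rudi}, the number of random features is reduced to the effective dimension by sampling from leverage scores, which depend on the input distribution. This dependence is removed in \cite{erdelyi} for certain kernels in low ambient dimension.

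A second line of work concerns interpolation. The founding theorem of the ELM says that $S$ random nodes fit any $S$ distinct points \cite{huang}, but it does not control the network between the points. Bubeck and Sellke \cite{sellke} show that a model with $L$ polynomially bounded parameters needs a Lipschitz constant $\tilde\Omega(\sqrt{nS/L})$ to fit $S$ random labels on the sphere. The robust interpolants in \cite{sellke,nagaraj} adapt their units to the data, and minimum-norm interpolation with conventional random features is known not to be robust \cite{bombari}.

We connect the two lines and prove that one blind layer is nearly optimal for both. Throughout, $\tilde O$ hides powers of logarithms, which are specified in each statement. Our contributions are the following.
\begin{itemize}
\item We give a weight distribution with no tuning parameter and prove a robust interpolation theorem for it (Theorem 1). The untrained layer attains the Bubeck--Sellke bound on arbitrary data (Corollary 1).
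\item We prove that, with sine nodes, the layer competes on every input set with the best linear space designed for that set. The bound is free of the ambient dimension (Theorem 2 and Proposition 1).
\item We bound the risk of the minimizers of the MTL objective of \cite{ye} as a function of $L$, and give lower bounds on the width, the risk and the message length (Theorem 3 and Proposition 2).
\item We prove that the weight distribution matters. Conventional layers suffer from the ambient dimension already on a $C^\infty$ curve (Theorem 4).
\end{itemize}

To our knowledge these results are new, but several tools are borrowed. We pass to a dual problem about measures, as in \cite{chen}. There the layer acts as a random Fourier sketch, as in compressive learning \cite{gribonval}. Multiscale bounds on transport norms of sparse measures appear in \cite{indyk}. We also use random projection \cite{jl}, Maurey's sampling argument \cite{pisier}, and a one-sided restricted isometry bound in the spirit of \cite{rudelson}, which we derive from \cite{srebro}. The central new estimate is Lemma 1.

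Section II introduces the multiscale ELM and analyzes interpolation and approximation. Section III treats decentralized MTL. Section IV compares with conventional layers and discusses the communication load. Section V concludes, and the appendices contain the proofs of the lemmas.

\section{Multiscale ELM}

This section defines the hidden layer and studies it for a single task.

\subsection{Principles of multiscale ELM}

Inputs lie in the closed unit ball $\B\subset\R^n$, and $|\cdot|$ is the Euclidean norm. An ELM computes
\begin{equation}
y_\beta(x)=\bm h(x)\beta=\sum\nolimits_{l=1}^L\beta_l\,g(w_l\cdot x+b_l),
\end{equation}
where $g$ is the sine function or the sigmoid $g(u)=1/(1+e^{-u})$. We call the ELM \emph{multiscale} if its nodes are independent copies of
\begin{equation}\label{eq:law}
w=Rv,\qquad b=(1+R)\gamma .
\end{equation}
Here $v$ is standard Gaussian in $\R^n$, $\gamma$ is standard Cauchy, $R>0$ has density
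\begin{equation}
\lambda(R)=(1+R)^{-1}\big(1+\log(1+R)\big)^{-2},
\end{equation}
and the three are independent. Thus a fraction of order $j^{-2}$ of the nodes has $R\in[2^j,2^{j+1}]$. The distribution depends neither on $L$ nor on the data. We write $\theta=(R,v,\gamma)$ and $h_\theta(x)=g(w\cdot x+b)$.

For $Y\subset\B$, the bounded Lipschitz norm $\|f\|_Y$ is the larger of $\sup_Y|f|$ and the Lipschitz constant of $f$ on $Y$. By McShane's theorem, a function on a subset of a Euclidean space extends to the whole space with no increase in either quantity. A set is $\Delta$-separated if its points are at least $\Delta$ apart. The number $\cN(Y,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$, centered in $Y$, that cover $Y$.

The letters $C,c$ denote positive constants that may change between lines. They are absolute unless stated otherwise. Each result specifies a logarithm $\Lambda\ge2$, and $A\lessapprox A'$ means $A\le\Lambda^CA'$. For a resolution $\Delta\in(0,1]$ we put
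\begin{equation}
\vartheta=1\ \text{ for sine nodes},\qquad \vartheta=1/\Delta\ \text{ for sigmoid nodes}.
\end{equation}
The failure probability $\delta$ always lies in $(0,1)$.

\subsection{Interpolation analysis}

Fix $\Delta\in(0,1]$ and let $\Lambda=\log(8L/\Delta)$. In this subsection a \emph{measure} is a finitely supported signed measure on $\B$. We write $\chi(f)=\int f\,d\chi$ and $\hat\chi(w)=\int e^{iw\cdot x}d\chi(x)$, and define
\[
\|\chi\|=\sup\{\chi(f):\|f\|_\B\le1\}.
\]
The \emph{atoms} of a finite set $Y$ are the measures $\pm\delta_x$ and $(\delta_x-\delta_{x'})/|x-x'|$ with distinct $x,x'\in Y$. There are at most $2|Y|^2$ of them, and $\|f\|_Y$ is the largest value of $\alpha(f)$ over the atoms $\alpha$. Suppose that $\chi$ is supported on $Y$. By McShane's theorem, $\|\chi\|$ is the norm dual to $\|\cdot\|_Y$. Hence $\chi$ equals $\|\chi\|$ times a convex combination of atoms of $Y$.

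We measure the response of a node to $\chi$ by
\begin{equation}
F_\chi(\theta)=a(R)\,\chi(h_\theta),\qquad a(R)=(1+R)^{-1}(1+\Delta R)^{-1}.
\end{equation}
Both activations are $1$-Lipschitz and bounded by $1$. So every atom $\alpha$ satisfies
\begin{equation}\label{eq:atom}
|F_\alpha|\le1\quad\text{or}\quad |F_\alpha|\le|v\cdot e|\ \text{ for a fixed unit vector } e .
\end{equation}
Let $\|F\|_2^2=\E F(\theta)^2$ and $\|F\|_L^2=\frac1L\sum_lF(\theta_l)^2$. Finally, define the multiscale energy $\cE$ by
\begin{equation}
\cE(\chi)^2=\int_0^\infty\frac{a(\rho)^2\lambda(\rho)}{1+\Delta\rho}\,M_\chi(\rho)\,d\rho,
\qquad M_\chi(\rho)=\E_v|\hat\chi(\rho v)|^2 .
\end{equation}
This is a Hilbertian seminorm. Atoms satisfy $M_\alpha(\rho)\le(1+\rho)^2$, and so $\cE(\alpha)\le1$.

The next three lemmas lead from $\|\cdot\|$ to the energy, from the energy to an infinite layer, and from there to $L$ nodes.

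\begin{lemma}(Energy of sparse measures)
Let $1\le S\le L$ be an integer, and let $\phi$ be supported on a $\Delta$-separated set of at most $S$ points. Then every measure $\psi$ satisfies
\begin{equation}
\|\phi\|\lessapprox\sqrt S\,\cE(\phi-\psi)+\|\psi\| .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\begin{lemma}(Response of an infinite layer)
Every measure $\chi$ satisfies
\begin{equation}
\cE(\chi)\lessapprox\sqrt\vartheta\,\|F_\chi\|_2+\|\chi\|/\sqrt L .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix B.
\end{proof}

\begin{lemma}(Response of a finite layer)
Let $Y_1,Y_2\subset\B$ be finite and nonempty, and let $\kappa_i=\log(8|Y_i|/\delta)$. With probability at least $1-\delta$, all measures $\phi$ on $Y_1$ and $\psi$ on $Y_2$ satisfy
\begin{equation}
\|F_{\phi-\psi}\|_2\lessapprox\|F_{\phi-\psi}\|_L+\sqrt{\kappa_1/L}\,\|\phi\|+\sqrt{\kappa_2/L}\,\|\psi\| .
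\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix C.
\end{proof}

In the following theorem, $Y_1$ contains the possible training points and $Y_2$ contains the points at which the network is tested. Only the logarithms of their sizes matter.

\begin{theorem}
There is an absolute constant $C_0$ with the following property. Let $Y_1\subset Y_2\subset\B$ be finite and nonempty, let $\kappa_i=\log(8|Y_i|/\delta)$, and let the integer $S\ge1$ satisfy
\begin{equation}\label{eq:width}
L\ge\Lambda^{C_0}\vartheta\kappa_1S .
\end{equation}
With probability at least $1-\delta$, for every $\Delta$-separated $Z\subset Y_1$ with $|Z|\le S$ and every $f$ with $\|f\|_Z\le1$, there is $\beta\in\R^L$ such that
\begin{equation}\label{eq:main}
y_\beta=f\ \text{on } Z,\qquad
\sum\nolimits_l\frac{\beta_l^2}{a(R_l)^2}\le1,\qquad
\|y_\beta\|_{Y_2}\le B:=\Lambda^{C_0}\Big(1+\sqrt{\vartheta\kappa_2S/L}\Big).
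\end{equation}
In particular $|\beta|\le1$.
\end{theorem}
\begin{proof}
Work on the event of Lemma 3, which does not depend on $Z$ or $f$. Let $\phi$ be a measure on $Z$ and $\psi$ a measure on $Y_2$. Lemmas 1--3 give an absolute constant $C_1$ with
\[
\Lambda^{-C_1}\|\phi\|\le\sqrt{\vartheta S}\,\|F_{\phi-\psi}\|_L+\sqrt{\vartheta\kappa_1S/L}\,\|\phi\|+\big(1+\sqrt{\vartheta\kappa_2S/L}\big)\|\psi\| .
\]
Take $C_0=2C_1+2$. By \eqref{eq:width}, $\Lambda^{C_1}\sqrt{\vartheta\kappa_1S/L}\le1/2$. Since $\kappa_1\ge1$, moving the middle term to the left yields
\begin{equation}\label{eq:dual}
|\phi(f)|\le\|\phi\|\le\Big(\sum\nolimits_lF_{\phi-\psi}(\theta_l)^2\Big)^{1/2}+B\|\psi\| .
\end{equation}

Consider the space of pairs $(z,\psi)$, with $z\in\R^L$ and $\psi$ a measure on $Y_2$, normed by $|z|+B\|\psi\|$. The pairs $\big((F_{\phi-\psi}(\theta_l))_l,\psi\big)$ form a subspace. By \eqref{eq:dual}, the map that sends such a pair to $\phi(f)$ is a well-defined linear functional of norm at most $1$. We extend it by the Hahn--Banach theorem. This gives $\beta'\in\R^L$ with $|\beta'|\le1$ and a function $u$ with $\|u\|_{Y_2}\le B$ such that, for all $\phi$ and $\psi$,
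\[
\phi(f)=\sum\nolimits_l\beta'_lF_{\phi-\psi}(\theta_l)+\psi(u)=(\phi-\psi)(y_\beta)+\psi(u),
\]
where $\beta_l=a(R_l)\beta'_l$. Taking $\psi=0$ shows that $y_\beta=f$ on $Z$. Taking $\phi=0$ shows that $y_\beta=u$ on $Y_2$.
\end{proof}

We first test the network on the whole ball.

\begin{corollary}
Let $Z\subset\B$ be a $\Delta$-separated set of $S$ points, let $\Lambda=\log\frac{8nL}{\Delta\delta}$, and suppose that $L\ge\Lambda^C\vartheta S$. With probability at least $1-\delta$, every $f$ with $\|f\|_Z\le1$ is interpolated by some $y_\beta$ with $|\beta|\le1$ whose Lipschitz constant on $\B$ is at most
\begin{equation}\label{eq:robust}
\Lambda^C\big(1+\sqrt{\vartheta nS/L}\big).
\end{equation}
\end{corollary}
\begin{proof}
Put $V=2nL/(\Delta\delta)$. By Markov's inequality, $\sum_l|v_l|^2\le V\Delta$ with probability at least $1-\delta/2$. We have $Ra(R)\le1$, $R^2a(R)\le1/\Delta$ and $|g'|,|g''|\le1$. So on this event the gradient and the Hessian of every network in \eqref{eq:main} have norm at most $V$.

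Apply Theorem 1 with failure probability $\delta/2$ and $Y_1=Z$. Let $Y_2$ be the union of $Z$ and a $V^{-2}$-net of $\B$ with at most $(3V^2)^n$ points. Then $\kappa_1\lessapprox1$ and $\kappa_2\lessapprox n$. Given $x_0\in\B$ and a unit vector $e$, the points $x=(1-1/V)x_0$ and $x'=x+e/V$ lie in $\B$. Moving both to the net gives $|y_\beta(x')-y_\beta(x)|\le(3B+2)/V$. The segment between them stays within $2/V$ of $x_0$. Hence $|e\cdot\nabla y_\beta(x_0)|\le3B+4$.
\end{proof}

At least $S$ nodes are needed to fit all labelings. Moreover, if $S\le e^{cn}$, then $S$ random points on the unit sphere are $1$-separated with high probability, so that $\vartheta=1$ for both activations. For random labels $\pm1$ on these points, \eqref{eq:robust} meets the lower bound $\tilde\Omega(\sqrt{nS/L})$ of \cite{sellke} over the whole range $\Lambda^CS\le L\le nS$.

\subsection{Approximation on an unknown input set}

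The factor $n$ in \eqref{eq:robust} is the price of robustness in all directions. It disappears when the network is tested only where inputs occur.

\begin{assumption}
The input set $\cX\subset\B$ satisfies $\cN(\cX,\varepsilon)\le(K/\varepsilon)^p$ for all $\varepsilon\in(0,1]$, where $K,p\ge1$.
\end{assumption}
\noindent
Assumption 1 admits manifolds with corners, unions of manifolds and fractals. Neither $\cX$ nor $p$ is used to draw the layer.

\begin{theorem}
Let Assumption 1 hold, let $\Delta\in(0,1]$ and let $\Lambda=\log\frac{8KL}{\Delta\delta}$. With probability at least $1-\delta$, for every $Y\subset\cX$ with
\begin{equation}\label{eq:cover}
L\ge\Lambda^Cp\,\vartheta\,\cN(Y,\Delta)
\end{equation}
and every $f$ with $\|f\|_Y\le1$, there is $\beta$ with $|\beta|\le1$ and
\begin{equation}
\sup\nolimits_Y|f-y_\beta|\le\Lambda^C\Delta .
\end{equation}
\end{theorem}
\begin{proof}
We may assume $p\le L$. For $\eta\in(0,1]$, let
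\[
\omega_l=\sup\{|v_l\cdot(x-x')|:x,x'\in\cX,\ |x-x'|\le\eta\}.
\]
Dudley's entropy bound \cite[Cor.~2.2.8]{vaart} gives
\[
\E\,\omega_l\le C\int_0^\eta\sqrt{\log\cN(\cX,\varepsilon/2)}\,d\varepsilon\le C\sqrt{pK\eta}.
\]
Take $\eta=c(\Delta\delta)^2/(KL^3)\le\Delta$. Then $\sum_l\omega_l\le\Delta$ with probability at least $1-\delta/2$. The networks in \eqref{eq:main} have $|\beta_l|R_l\le1$. So on this event they vary by at most $\Delta$ between points of $\cX$ at distance at most $\eta$.

Let $Y_0\subset\cX$ be a smallest $\eta$-net. Apply Theorem 1 with $Y_1=Y_2=Y_0$, failure probability $\delta/2$, and the largest $S$ allowed by \eqref{eq:width}. Here $\kappa_1=\kappa_2\le Cp\Lambda$. Hence $B\lessapprox1$, and \eqref{eq:cover} implies $\cN(Y,\Delta)\le S$ when its constant is large enough.

Now fix $Y$ and $f$, and extend $f$ to $\B$. Let $Y'$ consist of the points of $Y_0$ that are within $\eta$ of some point of $Y$. Let $Z$ be a maximal subset of $Y'$ with all distances greater than $4\Delta$. Each point of $Z$ is within $2\Delta$ of a center of a smallest $\Delta$-cover of $Y$, and no two share a center. So $|Z|\le S$, and Theorem 1 gives a network $y_\beta$ that equals $f$ on $Z$. For $x\in Y$, choose $x'\in Y'$ within $\eta$ of $x$, and $z\in Z$ within $4\Delta$ of $x'$. Then
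\[
|y_\beta(x)-f(x)|\le|y_\beta(x)-y_\beta(x')|+|y_\beta(x')-y_\beta(z)|+|f(z)-f(x)|\le(4B+6)\Delta .\qedhere
\]
\end{proof}

The following classical observation shows that the covering number in \eqref{eq:cover} is the right quantity for each individual set.

\begin{proposition}
If $\cN(Y,\Delta)>L$, then for any $L$ functions on $Y$ there is an $f$ with $\|f\|_Y\le1$ whose uniform distance from their span is at least $\Delta/2$.
\end{proposition}
\begin{proof}
The set $Y$ contains $L+1$ points that are $\Delta$-separated. Some measure $\phi$ on them, of total variation $1$, annihilates the span. Give $f$ the values $\pm\Delta/2$ there, with the signs of $\phi$, and extend it to $Y$. Then $\phi(f-y)=\Delta/2$ for every $y$ in the span.
\end{proof}

Thus blind sine nodes match the best dictionary for $Y$, up to a factor $\Lambda^Cp$ in width and $\Lambda^C$ in error. With $\cX=\B$, $K=3$ and $p=n$, one draw does so for all subsets of the ball at once, including those chosen after the draw.

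We now take $Y=\cX$. Put $\bar p=p$ for sine nodes and $\bar p=p+1$ for sigmoid nodes, so that $\vartheta\cN(\cX,\Delta)\le(K/\Delta)^{\bar p}$. Choose $\Delta=K(\Lambda_0^Cp/L)^{1/\bar p}$ with $\Lambda_0=2\log(8KL/\delta)$. If $\Delta>1$, we use $\beta=0$. Otherwise $\Delta\ge1/L$ gives $\Lambda\le\Lambda_0$, and \eqref{eq:cover} holds. Since $p^{1/p}\le2$, with probability at least $1-\delta$ we obtain
\begin{equation}\label{eq:rate}
\sup_{\|f\|_\cX\le1}\ \min_{|\beta|\le1}\ \sup_\cX|f-y_\beta|\le K\log^C(8KL/\delta)\,L^{-1/\bar p}.
\end{equation}
The ambient dimension does not appear in this bound.

\section{Decentralized multi-task learning with multiscale ELM}

\subsection{Motivation and basics}

As in \cite{ye}, there are $m$ agents on a connected graph, and each has one task. They generate the same multiscale layer from common randomness, which involves no exchange of data. Agent $t$ holds $N$ samples $(X_{ti},T_{ti})$ with scalar labels. We denote its hidden output matrix by $H_t\in\R^{N\times L}$ and its label vector by $T_t$.

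\begin{assumption}
The samples are independent of each other and of the layer. The inputs of task $t$ have a distribution $P_t$ on $\cX$, and $|T_{ti}|\le1$. Moreover,
\[
\E[T_{ti}\mid X_{ti}=x]=f_t(x)=\sum\nolimits_{j=1}^ru_j(x)A^\circ_{t,j},
\]
where $\|u_j\|_\cX\le1$ and $\sum_j|A^\circ_{t,j}|\le1$.
\end{assumption}
\noindent
The latent tasks $u_j$ need not lie in the span of the nodes, and the distributions $P_t$ may differ arbitrarily.

\subsection{Problem formulation}

The objective of \cite{ye}, with $U\in\R^{L\times r}$ and $A_t\in\R^r$, is
\begin{equation}\label{eq:obj}
\min_{U,\bm A}\ \sum\nolimits_t\frac12|H_tUA_t-T_t|^2+\frac{\mu_1}2\|U\|_F^2+\frac{\mu_2}2\sum\nolimits_t|A_t|^2 .
\end{equation}
Its decentralized form gives each agent a copy $U_t$ and requires neighboring copies to agree. On a connected graph the two forms have the same minimizers. Given a global minimizer, let $\hat f_t$ be $\bm h(\cdot)UA_t$ clipped to $[-1,1]$. The risk of a family $f'=(f'_t)$ of predictors is
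\[
\cR(f')=\frac1m\sum\nolimits_t\int(f'_t-f_t)^2\,dP_t .
\]

\subsection{Generalization analysis}

\begin{theorem}
Let Assumptions 1 and 2 hold, let $\mu_1,\mu_2\ge1/(mN)$, and let $\Lambda=\log(8KLmN/\delta)$. With probability at least $1-\delta$, every global minimizer of \eqref{eq:obj} satisfies
\begin{equation}\label{eq:risk}
\cR(\hat f)\lessapprox K^2L^{-2/\bar p}+\frac{r(L+m)+\mu_1r+\mu_2m}{mN}.
\end{equation}
\end{theorem}
\begin{proof}
Condition on a layer that satisfies \eqref{eq:rate} with $\delta/2$ in place of $\delta$, and call the right side $\varepsilon$. We may assume $\varepsilon\le1$, because $\cR(\hat f)\le4$. Approximating $u_1,\dots,u_r$ gives a matrix $U^\circ$ with $\|U^\circ\|_F^2\le r$. The predictors $f^\circ_t=\bm h(\cdot)U^\circ A^\circ_t$ are within $\varepsilon$ of $f_t$ on $\cX$.

Define
\[
\hat\cR(f')=\frac1{mN}\sum\nolimits_{t,i}\big[(f'_t(X_{ti})-T_{ti})^2-(f_t(X_{ti})-T_{ti})^2\big].
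\]
Its mean is $\cR(f')$. If all $|f'_t|\le2$, each summand is bounded by $15$ and has second moment at most $25$ times its mean. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:bern}
|\hat\cR(f')-\cR(f')|\le\tfrac12\cR(f')+Cs/(mN).
\end{equation}

Comparison with $U=0$, $\bm A=0$ shows that a minimizer has $\|U\|_F,\|\bm A\|_F\le mN$. Since $|\bm h(x)|\le\sqrt L$, the clipped predictors with such parameters have a uniform $1/(mN)$-net of cardinality at most $\exp(Cr(L+m)\Lambda)$. Apply \eqref{eq:bern} to this net and to $f^\circ$. With probability at least $1-\delta/2$,
\[
\cR(\hat f)\le2\hat\cR(\hat f)+\frac{Cr(L+m)\Lambda}{mN},\qquad
\hat\cR(f^\circ)\le2\varepsilon^2+\frac{C\Lambda}{mN}.
\]
Clipping does not increase the training error. Hence optimality in \eqref{eq:obj} gives $\hat\cR(\hat f)\le\hat\cR(f^\circ)+(\mu_1r+\mu_2m)/(mN)$. The three inequalities together prove \eqref{eq:risk}.
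\end{proof}

The bound $|\beta|\le1$ in Theorem 2 is what allows $\mu_1,\mu_2$ to be constants, as they are in the experiments of \cite{ye}. For sine nodes and fixed $K,\mu_1,\mu_2$, the width $L=\lceil(mN/r)^{p/(p+2)}\rceil$ gives
\begin{equation}\label{eq:minimax}
\cR(\hat f)=\tilde O\Big(\big(\tfrac r{mN}\big)^{\frac2{p+2}}+\tfrac rN\Big).
\end{equation}
The second term pays for the $r$ private weights of each agent. The other terms are matched by standard arguments.

\begin{proposition}
Let $p\le n$ be an integer, let every $P_t$ be uniform on $\cX=[0,p^{-1/2}]^p\times\{0\}$, and let $r$ divide $m$. In the worst case over Assumption 2, the following hold with a constant $c>0$ that depends only on $p$.
\begin{enumerate}
\item Any $L$ features chosen independently of the tasks leave an expected risk of at least $cL^{-2/p}$, whatever the output weights.
\item Every estimator has an expected risk of at least $c(r/(mN))^{2/(p+2)}$.
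\item For $\epsilon\le c$, a message that determines $u_1,\dots,u_r$ with average squared error $\epsilon$ has at least $cr\epsilon^{-p/2}$ bits.
\end{enumerate}
\end{proposition}
\begin{proof}
Place $M$ disjoint balls of radius $\varrho=cM^{-1/p}\le1/2$ in $\cX$, with centers $x_i$. For any signs $\sigma_i$, the function $\sum_i\sigma_i(\varrho-|x-x_i|)_+$ has norm at most $1$. Each bump has squared $L^2$ norm of order $M^{-1-2/p}$.

For 1), take $M=100L$ and let all tasks equal one such function, with random signs. Fix the features and an offset $o\in\R^p\times\{0\}$ with $|o|\le\varrho/2$. By Sauer's lemma, the span realizes at most $(eM/L)^L$ patterns of positive and nonpositive values at the points $x_i+o$. Clipping preserves these patterns. By Hoeffding's inequality, all of them differ from $\sigma$ in at least $M/4$ places, except with probability $(eM/L)^Le^{-M/8}\le1/2$. Each difference costs $\varrho^2/4$. Integrating over $o$ gives an expected risk of at least $cM\varrho^{p+2}$.

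For 2), give each $u_j$ its own signs, let $m/r$ tasks equal $u_j$, and use labels $\pm1$. With $M=\lceil(mN/r)^{p/(p+2)}\rceil$, the data distributions for sign arrays that differ in one place have bounded Kullback--Leibler divergence. By Assouad's lemma \cite[Thm.~2.12]{tsybakov}, the expected number of wrongly estimated signs is at least $crM$ for some array. Each contributes $cM^{-1-2/p}/r$ to the risk.

For 3), the Varshamov--Gilbert bound \cite[Lem.~2.9]{tsybakov} gives $2^{rM/8}$ sign arrays that differ pairwise in at least $rM/8$ places. If $M$ is a small multiple of $\epsilon^{-p/2}$, they need distinct messages.
\end{proof}

\section{Comparisons}

We now show that conventional weights do not give \eqref{eq:rate}, and then translate the results into communication load.

\subsection{Conventional hidden layers}

ELM weights are customarily drawn from a uniform or Gaussian distribution. We call a layer \emph{conventional} if its nodes are independent copies of one vector $(w,b)$ with a bounded density and sub-Gaussian tails. The activation is sine or sigmoid. In this subsection and in Appendix D, $n\ge2$ is fixed. Constants may depend on $n$, on the distribution and on the number $\epsilon\in(0,1)$ below.

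\begin{lemma}(Size of the output weights)
There is a $C^\infty$ curve $\cX\subset\B$ with the following properties. It is a graph over $[-\frac12,\frac12]$ and contains the segment $[-\frac12,0]\times\{0\}$. For every conventional layer and every $\epsilon$, almost surely for all large $L$,
\begin{equation}
\max\nolimits_l|w_l|\le C\sqrt{\log L}\qquad\text{and}\qquad
\max\nolimits_l|\beta_l|\le\exp(L^{1/n+\epsilon})\sup\nolimits_\cX|y_\beta|\quad\text{for all }\beta .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix D.
\end{proof}

\begin{theorem}
On the curve of Lemma 4, every conventional layer satisfies, almost surely as $L\to\infty$,
\begin{equation}
\sup_{\|f\|_\cX\le1}\ \inf_{\beta\in\R^L}\ \sup_\cX|f-y_\beta|\ge L^{-1/n-o(1)} .
\end{equation}
\end{theorem}
\begin{proof}
Let $Q=\lceil L^{1/n+2\epsilon}\rceil$. Let $f$ be a zigzag function of $x_1$, with slopes $\pm1$, that takes the values $\pm\frac1{4(Q+1)}$ alternately at $Q+2$ equally spaced points of $[-\frac12,0]$. A polynomial of degree $Q$ cannot reproduce all these signs. So it errs by at least $\frac1{4(Q+1)}$ at one of the points.

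If $\sup_\cX|y_\beta|>2$, the error of $y_\beta$ exceeds $1$. Otherwise, by Lemma 4, the function $t\mapsto y_\beta(t,0,\dots,0)$ is holomorphic for $|\mathrm{Im}\,t|\le c/\sqrt{\log L}$ and is bounded there by $4L\exp(L^{1/n+\epsilon})$. Its Chebyshev coefficient of order $i$ on $[-\frac12,0]$ is therefore at most $8L\exp(L^{1/n+\epsilon}-ci/\sqrt{\log L})$. For large $L$, truncation at degree $Q$ changes the function by at most $\frac1{8(Q+1)}$. Hence $\sup_\cX|f-y_\beta|\ge\frac1{8(Q+1)}$, and $\epsilon$ is arbitrary.
\end{proof}

The curve satisfies Assumption 1 with $p=1$. On it, the multiscale layer has error $\tilde O(L^{-1})$ with sine nodes and $\tilde O(L^{-1/2})$ with sigmoid nodes. Table I collects the rates.

\begin{table}[ht]
\centering
\caption{Worst-case uniform error for Lipschitz functions on sets of dimension $p$ in $\R^n$.}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|l}
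\hline
Hidden layer & Uses the input set & Error with $L$ nodes\\\hline
Best dictionary & yes & $\Theta(L^{-1/p})$\\
Multiscale, sine & no & $\tilde O(L^{-1/p})$\\
Multiscale, sigmoid & no & $\tilde O(L^{-1/(p+1)})$\\
Conventional, sine or sigmoid & no & at least $L^{-1/n-o(1)}$, already for $p=1$\\\hline
\end{tabular}
\end{table}

\subsection{Communication load}

In one round of the decentralized algorithms of \cite{ye}, an agent sends the $Lr$ entries of $U_t$. Suppose that the samples suffice to make the second term of \eqref{eq:risk} negligible. Then sine nodes reach risk $\epsilon$ with messages of
\begin{equation}
Lr=\tilde O\big(r\,\epsilon^{-p/2}\big)
\end{equation}
numbers, for fixed $K,p$ and every $n$. By Proposition 2, no hidden layer improves this by more than polylogarithmic factors, even if it is designed for $\cX$.

The size is also nearly optimal in bits. The entries of $U^\circ$ lie in $[-1,1]$, and rounding them to multiples of $L^{-2}$ changes each latent predictor by at most $1/L$. So $O(Lr\log L)$ bits describe the latent tasks, which matches part 3) of Proposition 2. These statements concern one message and do not bound the number of rounds.

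\section{Conclusions}

We studied how wide the common hidden layer of a decentralized multi-task ELM must be. With sine nodes and the distribution \eqref{eq:law}, the answer is the covering number of the input set, up to its dimension and polylogarithmic factors. This holds although the layer is drawn without knowledge of that set. The same layer attains the law of robustness on arbitrary data. Conventional weights, in contrast, can be governed by the ambient dimension even on a smooth curve.

Several questions remain. We treated only Lipschitz targets and did not optimize the powers of the logarithms. We do not know whether sigmoid nodes must lose one dimension. Finally, Theorem 3 concerns global minimizers of \eqref{eq:obj}, and we do not prove that the algorithms of \cite{ye} find them.

\appendices

\section{Proof of Lemma 1}

\emph{Step 1: making $\psi$ sparse.} The measure $\psi$ is the mean of $\|\psi\|\alpha$ for a random atom $\alpha$. Average $S$ independent copies. Since $\cE$ is Hilbertian and $\cE(\alpha)\le1$, some outcome $\psi'$ satisfies $\cE(\psi-\psi')\le\|\psi\|/\sqrt S$. It also has $\|\psi'\|\le\|\psi\|$ and at most $2S$ support points. It suffices to prove the lemma for $\psi'$, so we assume $\psi=\psi'$.

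Let $Z$ be the separated set that carries $\phi$. Put $\chi=\phi-\psi$ and $Z'=Z\cup\operatorname{supp}\psi$, so that $|Z'|\le3S$. Choose $f$ with $\|f\|_Z\le1$ and $\phi(f)=\|\phi\|$.

\emph{Step 2: reducing the dimension.} Let $D=\lceil C\log(3S)\rceil\lessapprox1$, and let $\Gamma\in\R^{D\times n}$ have independent centered Gaussian entries of variance $1/D$. By the Johnson--Lindenstrauss lemma, with probability at least $1/2$,
\begin{equation}\label{eq:jl}
\tfrac12|x-x'|\le|\Gamma x-\Gamma x'|\le2|x-x'|\qquad(x,x'\in Z').
\end{equation}
Assume \eqref{eq:jl} for now. Set $\tilde f=f(z)$ on the ball of radius $\Delta/8$ around $\Gamma z$, for each $z\in Z$. The balls of $z\ne z'$ are at distance at least $|z-z'|/2-\Delta/4\ge|z-z'|/4$. So $\tilde f$ extends to a $4$-Lipschitz function on $\R^D$ with $|\tilde f|\le1$. Let $\tilde\chi$ be the image of $\chi$ under $\Gamma$.

\emph{Step 3: a flat kernel.} Fix a smooth even probability density $k_*$ supported in $[-1,1]$. Let $k_0$ be the convolution of $\frac12\mathbf 1_{[-1,1]}$ with $Dk_*(D\,\cdot)$. Put $k(y)=\prod_{i=1}^Dk_0(y_i)$ and, for $t>0$, $k_t=t^{-D}k(\cdot/t)$. The density $k$ is even and at most $2^{-D}$. Its support has volume at most $(2+2/D)^D\le e2^D$ and lies in the ball of radius $2\sqrt D$.

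Let $\xi\in\R^D$ be independent of $\Gamma$, with density proportional to $|\hat k|^2$. The support of $\tilde\chi*k_t$ has volume at most $3Se(2t)^D$, and $\int k_t^2\le(2t)^{-D}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:flat}
\|\tilde\chi*k_t\|_{L^1}^2\le3Se(2t)^D\|\tilde\chi*k_t\|_{L^2}^2\le3eS\,\E_\xi\big|\hat\chi(\Gamma^T\xi/t)\big|^2 .
\end{equation}
The flatness of $k$ is essential here. A Gaussian kernel would lose a factor $e^{cD}$ in this step, which is a power of $S$.

The coordinates of $\xi$ are independent and identically distributed, and $\int k_0^2\ge1/4$. Hence the density of $\xi_1$ is at most $1$, and $\E\xi_1^6=\int(k_0''')^2/\int k_0^2\le CD^5$. For $\zeta=|\xi|/\sqrt D$ it follows that
\begin{equation}\label{eq:zeta}
\E\zeta^6\lessapprox1,\qquad\Pr(\zeta\le\rho)\le2\sqrt D\,\rho .
\end{equation}

\emph{Step 4: summing over scales.} Put $\tau=\Delta/(16\sqrt D)$, and let $J\lessapprox1$ be the least integer with $2^J\tau\ge2$. For $t_0\in[\tau/2,\tau]$, define $t_j=2^jt_0$ and $\tilde f_j=\tilde f*k_{t_j}$. Then $1\le t_J\le4$.

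The kernel $k_{t_0}$ is supported in the ball of radius $\Delta/8$, so $\tilde f_0(\Gamma z)=f(z)$ on $Z$. Also $\|\tilde f_0\circ\Gamma\|_{Z'}\le8$ by \eqref{eq:jl}. Therefore
\[
\|\phi\|=\phi(\tilde f_0\circ\Gamma)\le8\|\psi\|+\tilde\chi(\tilde f_0).
\]
We have $|\tilde f-\tilde f_j|\le8\sqrt D\,t_j$ and
\[
\tilde f_j-\tilde f_{j+1}=(\tilde f-\tilde f_{j+1})*k_{t_j}-(\tilde f-\tilde f_j)*k_{t_{j+1}} .
\]
Since $k_t$ is even, $|\tilde\chi(u*k_t)|\le\sup|u|\,\|\tilde\chi*k_t\|_{L^1}$ for every bounded $u$. Apply this to these differences and to $\tilde f_J=\tilde f*k_{t_J}$. Summing gives
\[
\tilde\chi(\tilde f_0)\le C\sqrt D\sum\nolimits_{j=0}^Jt_j\|\tilde\chi*k_{t_j}\|_{L^1}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:flat},
\begin{equation}\label{eq:scales}
\big(\|\phi\|-8\|\psi\|\big)_+^2\lessapprox S\sum\nolimits_{j=0}^Jt_j^2\,\E_\xi\big|\hat\chi(\Gamma^T\xi/t_j)\big|^2 .
\end{equation}

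\emph{Step 5: returning to $\R^n$.} The left side of \eqref{eq:scales} does not depend on $\Gamma$ or $t_0$, and \eqref{eq:jl} has probability at least $1/2$. So we may take the expectation over $\Gamma$ on the right, at the cost of a factor $2$. Given $\xi$, the vector $\Gamma^T\xi$ has the distribution of $\zeta v$. We also average over $t_0$, with $\log t_0$ uniform, and then substitute $\rho=\zeta/t$. This gives
\[
\big(\|\phi\|-8\|\psi\|\big)_+^2\lessapprox S\,\E\int_{\tau/2}^4tM_\chi(\zeta/t)\,dt=S\int_0^\infty W(\rho)M_\chi(\rho)\,d\rho,
\]
where $W(\rho)=\rho^{-3}\,\E\big[\zeta^2\mathbf 1\{\tau\rho/2\le\zeta\le4\rho\}\big]$. It remains to check that
\begin{equation}\label{eq:W}
W(\rho)\lessapprox\frac{a(\rho)^2\lambda(\rho)}{1+\Delta\rho}=\frac1{(1+\rho)^3(1+\Delta\rho)^3(1+\log(1+\rho))^2}.
\end{equation}
For $\rho\le1$, \eqref{eq:zeta} gives $W(\rho)\le16\rho^{-1}\Pr(\zeta\le4\rho)\le128\sqrt D$, which suffices. For $\rho\ge1$, the indicator forces $\Delta\rho\le32\sqrt D\,\zeta$. Hence
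\[
\rho^3(1+\Delta\rho)^4W(\rho)\le\E\big[\zeta^2(1+32\sqrt D\,\zeta)^4\big]\lessapprox1 .
\]
Moreover, $1+\rho\le(1+\Delta\rho)/\Delta$ implies $(1+\log(1+\rho))^2\lessapprox1+\Delta\rho$. This proves \eqref{eq:W}. We conclude that $(\|\phi\|-8\|\psi\|)_+^2\lessapprox S\,\cE(\chi)^2$.\qed

\section{Proof of Lemma 2}

\emph{Sine nodes.} Here $\chi(h_\theta)=\mathrm{Im}(e^{ib}\hat\chi(w))$. Given $R$, we have $\E e^{2ib}=e^{-2(1+R)}$. The identity $(\mathrm{Im}\,z)^2=\frac12(|z|^2-\mathrm{Re}\,z^2)$ then gives $\E_\gamma\chi(h_\theta)^2\ge\frac14|\hat\chi(w)|^2$. Thus $\cE(\chi)\le2\|F_\chi\|_2$.

\emph{Sigmoid nodes.} Let $g_1(u)=g(u+1)-g(u)$. Both $|g_1(u)|$ and $|g_1'(u)|$ are at most $Ce^{-|u|}$. The Fourier transform of $g_1$ has modulus $2\pi|\sin(s/2)/\sinh(\pi s)|$, which is bounded below for $s\in[1,2]$. Fix $R$ and define $\Phi(b)=\int g_1(Rv\cdot x+b)\,d\chi(x)$. By Plancherel's theorem,
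\begin{equation}\label{eq:planch}
\int_1^2M_\chi(sR)\,ds\le C\,\E_v\int_\R\Phi(b)^2\,db .
\end{equation}

Let $I=\{b:|b|\le\Lambda(1+R)\}$. On the interval twice as long, the density of the bias is at least $c\Lambda^{-2}(1+R)^{-1}$. Since $\Phi$ is the difference of the responses at biases $b+1$ and $b$,
\[
\int_I\Phi(b)^2\,db\le C\Lambda^2(1+R)\,\E_\gamma\chi(h_\theta)^2 .
\]
Outside $I$ we use $e^{-|Rv\cdot x+b|}\le e^{|v\cdot x|}e^{-|b|/(1+R)}$. We apply this bound directly to the atoms $\pm\delta_x$. For the other atoms we apply it after writing the difference as an integral of $g_1'$ along a segment in $\B$. By convexity, every $\chi$ then satisfies
\[
\E_v\Phi(b)^2\le C(1+R)^2e^{-2|b|/(1+R)}\|\chi\|^2 .
\]
The integral of this bound outside $I$ is at most $C(1+R)^3e^{-2\Lambda}\|\chi\|^2$.

Multiply \eqref{eq:planch} by $a(R)^2\lambda(R)/(1+R)$ and integrate over $R$. The right side is at most $C\Lambda^2\|F_\chi\|_2^2+Ce^{-2\Lambda}\|\chi\|^2$. The multiplier decreases in $R$, and $1/(1+\rho)\ge\Delta/(1+\Delta\rho)$. So the substitution $\rho=sR$ shows that the left side is at least $\frac\Delta2\cE(\chi)^2$. The lemma follows because $e^{-\Lambda}=\Delta/(8L)$.\qed

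\section{Proof of Lemma 3}

We use the following case of \cite[Thm.~1]{srebro}, for the squared loss with label zero. Let $\mathcal F$ be a class of functions with $F^2\le b_0$. Suppose that
\[
\E_\sigma\sup_{F\in\mathcal F}\Big|\frac1L\sum\nolimits_l\sigma_lF(\theta_l)\Big|\le\mathfrak R
\]
for all choices of $\theta_1,\dots,\theta_L$, where the $\sigma_l$ are independent random signs. Then, with probability at least $1-\delta/2$, every $F\in\mathcal F$ satisfies
\begin{equation}\label{eq:sst}
\|F\|_2^2\le2\|F\|_L^2+C\,\mathfrak R^2\log^3(8L)+Cb_0\log(2/\delta)/L .
\end{equation}

For an atom $\alpha$, let $\bar F_\alpha$ be $F_\alpha$ clipped to $[-\sqrt{2\Lambda},\sqrt{2\Lambda}]$, and put $G_\alpha=F_\alpha-\bar F_\alpha$. By \eqref{eq:atom},
\[
\E e^{G_\alpha^2/4}\le1+\frac2{\sqrt{2\pi}}\int_0^\infty e^{u^2/4-(u+\sqrt{2\Lambda})^2/2}\,du\le1+\sqrt2\,e^{-\Lambda}\le1+\frac1L .
\]
Hence $\|G_\alpha\|_2^2\le4/L$. Markov's inequality also gives $\Pr\big(L\|G_\alpha\|_L^2>4(1+s)\big)\le e^{-s}$. Take $s=2\kappa_i$ and a union bound. With probability at least $1-\delta/2$, all atoms of $Y_i$ satisfy $\|G_\alpha\|_L^2\le12\kappa_i/L$, for $i=1,2$.

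Let $\mathcal F$ be the convex hull of the functions $\bar F_\alpha/\sqrt{\kappa_i}$, where $i\in\{1,2\}$ and $\alpha$ is an atom of $Y_i$. We may take $b_0=2\Lambda/\log(2/\delta)$. The maximal inequality for finitely many Rademacher sums allows
\[
\mathfrak R=\sum\nolimits_{i=1}^2\sqrt{\frac{2\Lambda}{\kappa_i}}\sqrt{\frac{2\log(4|Y_i|^2)}L}\le4\sqrt{\frac{2\Lambda}L}.
\]
So \eqref{eq:sst} gives $\|F\|_2\lessapprox\|F\|_L+L^{-1/2}$ on $\mathcal F$.

Finally, expand $\phi$ and $-\psi$ into atoms. This yields
\[
F_{\phi-\psi}=\big(\sqrt{\kappa_1}\|\phi\|+\sqrt{\kappa_2}\|\psi\|\big)(F+G),
\]
where $F\in\mathcal F$ and $\|G\|_2,\|G\|_L\le4/\sqrt L$. The triangle inequality completes the proof.\qed

\section{Proof of Lemma 4}

\emph{Step 1: the curve.} For each sufficiently large $j$, put $q=2^j$ and $\eta_j=2^{-j^2}$, and consider the box
\[
\mathcal Q_j=[2^{-j},\tfrac32\,2^{-j}]\times[-\eta_j,\eta_j]^{n-1}.
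\]
Cut each side into $4nq^2$ equal parts. Select one point in each resulting cell, in such a way that the first coordinates are at least $2^{-Cj}$ apart. Let $\cX$ be the graph of a sum of disjoint smooth bumps that passes through all selected points. The bumps of level $j$ have width of order $2^{-Cj}$ and height at most $\sqrt n\,\eta_j$. Their derivatives of order $i$ are $O(2^{Cij-j^2})$, which is summable in $j$. So the curve is $C^\infty$, and it is straight over $[-\frac12,0]$.

Let $P$ be a polynomial of degree at most $q$. By Markov's polynomial inequality, $P$ varies by at most $\frac12\sup_{\mathcal Q_j}|P|$ on each cell. Hence $\sup_{\mathcal Q_j}|P|\le2\sup_\cX|P|$. By the Bernstein--Walsh inequality, a univariate polynomial of degree $q$ that is bounded by $1$ on a subinterval of $[-1,1]$ of length $\eta$ is bounded by $(C/\eta)^q$ on the unit disc. Apply this in each coordinate and use Cauchy's estimates. The coefficients of $P$ then satisfy
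\begin{equation}\label{eq:coef}
\sum\nolimits_{\bm i}|P_{\bm i}|\le\exp(Cq\log^2q)\sup\nolimits_\cX|P| .
\end{equation}

\emph{Step 2: a functional that annihilates $L-1$ nodes.} Fix all nodes except node $l$, and let $\mathcal V\subset C(\cX)$ be their span. Choose $q=2^j\le CL^{1/n}$ with $\binom{q+n}n\ge L$. By \eqref{eq:coef}, the polynomials of degree at most $q$ form a subspace of $C(\cX)$ of larger dimension than $\mathcal V$. Such a subspace contains a unit vector $P$ at distance $1$ from $\mathcal V$ \cite[Ch.~II, Thm.~1.5]{pinkus}. So some signed Borel measure $\phi$ on $\cX$, of total variation $1$, annihilates $\mathcal V$ and has $\phi(P)=1$. By \eqref{eq:coef}, some monomial of degree $|\bm i|\le q$ satisfies $|\phi(x^{\bm i})|\ge\exp(-Cq\log^2q)$.

Define $\Psi(w,b)=\frac12\int g(w\cdot x+b)\,d\phi(x)$ and $c_0=1/(n+1)$. Both activations are holomorphic and bounded by $2$ for $|\mathrm{Im}\,u|\le1$. So $\Psi$ is holomorphic, with $|\Psi|\le1$, where all $n+1$ coordinates have imaginary parts in $(-c_0,c_0)$. Choose $i'\in\{0,1\}$ so that $d=|\bm i|+i'$ is odd. Then
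\[
\partial_w^{\bm i}\partial_b^{i'}\Psi(0,0)=\tfrac12g^{(d)}(0)\,\phi(x^{\bm i}),\qquad|g^{(d)}(0)|\ge2^{-d-1}.
\]
For the sigmoid, the last bound holds because $g(u)=\frac12+\frac12\tanh(u/2)$ and the odd derivatives of $\tanh$ at $0$ are nonzero integers. Put $\Omega=-\log|\Psi|\ge0$. By Cauchy's estimates, some point $z^*$ of the closed polydisc of radius $c_0/2$ has $\Omega(z^*)\le Cq\log^2q$.

\emph{Step 3: $\Psi$ is rarely small.} Let $\nu=4/\epsilon$. First consider one variable, and a disc of radius $c_0$ with real center $t$. Blaschke factorization writes $\Omega$ as a nonnegative harmonic function plus a sum of Green functions $\mathsf G(\cdot,z')$ over the zeros $z'$. Let $z,z_0$ lie in the concentric disc of radius $c_0/2$. By Harnack's inequality, the harmonic part at $z$ is at most $9$ times its value at $z_0$. Also
\[
\mathsf G(z,z')\le C\big(1+\log^+|z-z'|^{-1}\big)\mathsf G(z_0,z').
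\]
For $|z'-t|\ge3c_0/4$ this is Harnack's inequality again. For the other zeros it holds because $\mathsf G(z_0,z')\ge c$. Minkowski's inequality now gives
\[
\int_{t-c_0/2}^{t+c_0/2}\Omega(s)^\nu\,ds\le C\,\Omega(z_0)^\nu .
\]
In particular, each half of this interval contains a point where $\Omega\le C\Omega(z_0)$. Starting from $t=0$, we can therefore move the center by $c_0/2$ in either direction and repeat. After $O(\ell)$ moves we have covered $[-\ell,\ell]$, for any $\ell\ge1$. Applying the resulting bound in each coordinate in turn gives
\begin{equation}\label{eq:moment}
\int_{[-\ell,\ell]^{n+1}}\Omega^\nu\le C^{\ell}\,\Omega(z^*)^\nu .
\end{equation}

\emph{Step 4: conclusion.} Take $\ell=C\sqrt{\log L}$, so that $(w_l,b_l)\notin[-\ell,\ell]^{n+1}$ with probability at most $L^{-3}$. The density of the node is bounded. By \eqref{eq:moment} and Markov's inequality, the node lies in this cube and has $\Omega(w_l,b_l)>L^{1/n+\epsilon}$ with probability at most $L^{-4+o(1)}$. These bounds are uniform in the other nodes. Outside the two events, the distance in $C(\cX)$ from node $l$ to $\mathcal V$ is at least $2|\Psi(w_l,b_l)|\ge\exp(-L^{1/n+\epsilon})$. This distance times $|\beta_l|$ is at most $\sup_\cX|y_\beta|$. A union bound over $l$ and the Borel--Cantelli lemma finish the proof.\qed

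\end{document}
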